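# Short Proofs of Band Occupancy Bounds for Full-duplex Systems with Buffering Time under Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**

A full-duplex node can save channel time by delaying a packet until the opposite node also has one. Kobayashi, Saruwatari, and Watanabe stated upper and lower bounds on the resulting band occupancy for two nodes in a steady state, with Poisson traffic and equal packet lengths. We derive such bounds by counting timers, without comparing the system with an unbuffered one. The original description admits two timer rules: an opposite arrival either ends the wait (early release) or does not (fixed wait). The original upper bound follows in a few lines under both rules. With one lemma, we obtain the original lower bound under early release and a corrected lower bound under fixed wait. An example shows that the original lower bound is false under fixed wait.

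**Index Terms:** Band occupancy, buffering time, full-duplex communication, paired services.

## I. Introduction

Full-duplex radios allow an access point and a user terminal to exchange two packets in the time needed for one. This saving is available only when both nodes have a packet. A node can make that more likely by pausing for a *buffering time* before it transmits alone. The benefit is measured by the *band occupancy*, the fraction of time during which a transmission is in progress.

Related pairing problems have been studied in several settings. In [2], a queue with two customer types and paired services was analyzed through boundary value problems. In [3] and [4], the trade-off between waiting for a partner packet and transmitting alone was optimized for network coding relays.

The closest work is that of Kobayashi, Saruwatari, and Watanabe [1], whose central result is a pair of closed-form bounds on the band occupancy [1, Theorems 1 and 2]. Their derivation passes through four lemmas on half-duplex, ideal full-duplex, and unbuffered full-duplex systems. It then estimates how many half-duplex packets of the unbuffered system gain a partner through buffering. However, delaying one packet changes the queues seen by later packets, and that estimate does not control the change. In addition, the upper bound is argued only with one of the two buffering times equal to zero.

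Here we avoid the comparison. The occupancy is determined exactly by the rate at which either node starts timers, and this rate can be bounded within the buffered system. For a steady state with Poisson traffic, equal packet lengths, and any two buffering times, we obtain the following results.

- The upper bound [1, Theorem 1] follows from one identity and two inequalities, with no lemma. It holds whether or not an opposite arrival ends the wait.
- The lower bound [1, Theorem 2], with all its strict inequalities, follows from one lemma when an opposite arrival ends the wait.
- When every timer runs to its end, the first inequality of [1, Theorem 2] is false in general. The same proof gives a corrected form.

The waiting time bounds of [1], which use the occupancy bounds as inputs, are not treated here.

Several ingredients are borrowed. The probability that a timer finds a partner and the division of the occupancy by transmission type appear in [1]; each is rederived below in a line. Reordering service and separating the packets that arrive while the server pauses is a device from vacation queues [5]. The monotonicity of a queue started empty is the classical observation used by Loynes [6].

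Section II specifies the model, Section III proves the bounds, and Section IV concludes. Appendix A contains the counterexample, on which the two theorems do not depend.

## II. System Model

We write $i\in\{\mathrm{AP},\mathrm{UT}\}$ for a node and $j$ for the opposite node. Packets arrive in independent Poisson streams of rates $\lambda_i$. As in [1], each transmission lasts one time unit, so the traffic intensities are $\rho_i=\lambda_i$. We assume $0<\rho_i<1$. The buffering times are $\tau_i\ge 0$.

Whenever no transmission or timer is in progress, the system acts as follows.

1) If both nodes are empty, it idles until a packet arrives.
2) If both nodes have packets, they immediately send one packet each, simultaneously.
3) If only node $i$ has packets, it starts a timer. When the timer ends, a transmission begins that carries one packet from each nonempty node.

These rules make explicit the conventions of the analysis in [1]. There, buffering is applied to packets that would otherwise be sent alone, and timers and transmissions occupy disjoint periods [1, (25)]. The end of a timer can be read in two ways.

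- **Early release.** The timer ends after $\tau_i$ or at the first arrival at node $j$, whichever comes first. This matches the description of [1, Fig. 2]. An arrival that ends the timer is counted as arriving during it.
- **Fixed wait.** The timer always lasts $\tau_i$. This matches the waiting step of [1, Algorithm 2] and the residual times in [1, (13)].

A timer of length zero still counts as a timer. Given the past at the start of a timer of node $i$, the probability that node $j$ receives a packet during it is, under both rules,

$$q_i=1-e^{-\lambda_j\tau_i}.$$

The mean number of such packets is

$$m_i=\begin{cases}1-e^{-\lambda_j\tau_i}&\text{under early release},\\ \lambda_j\tau_i&\text{under fixed wait}.\end{cases}\tag{1}$$

Like [1], we assume a steady state. Precisely, we start the system empty and assume that a *cycle*, from the start of one idle period to the start of the next, has finite mean length. By the renewal reward theorem, each long-run rate or time fraction below exists almost surely and equals the mean amount per cycle divided by the mean cycle length. In particular, node $i$ sends packets at rate $\rho_i$, and the fraction of idle time is positive.

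Let $\tilde\beta$ be the band occupancy, which is also the rate of transmissions. Let $r_i$ be the rate at which node $i$ starts timers, and let $\gamma_i$ be the fraction of time that these timers occupy. The first packet of a cycle can arrive at either node, so $r_i>0$. Since the idle fraction is positive,

$$\tilde\beta+\gamma_{\mathrm{AP}}+\gamma_{\mathrm{UT}}<1.\tag{2}$$

## III. Band Occupancy

We first prove the upper bound in Theorem 1. Lemma 1 then limits the pairs that form without an arrival answering a timer, and Theorem 2 deduces the lower bound.

**Theorem 1 (Upper Bound on Band Occupancy):** *In a steady state, under either timer rule,*

$$\tilde\beta\le\rho_{\mathrm{AP}}+\rho_{\mathrm{UT}}-\max\left[\rho_{\mathrm{AP}}q_{\mathrm{AP}},\ \rho_{\mathrm{UT}}q_{\mathrm{UT}}\right],\tag{3}$$

$$\tilde\beta\le\min\left[1-(1-\rho_{\mathrm{UT}})q_{\mathrm{AP}},\ 1-(1-\rho_{\mathrm{AP}})q_{\mathrm{UT}}\right].\tag{4}$$

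*Proof:* A transmission carries no packet of node $j$ exactly when it follows a timer of node $i$ during which nothing arrives at $j$. Hence

$$\tilde\beta=\rho_j+r_i(1-q_i).\tag{5}$$

Node $i$ sends a packet after each of its timers, so $r_i\le\rho_i$. Substituting this in (5) for both choices of $i$ gives (3).

Under either rule, a timer of node $i$ has mean length at least $\int_0^{\tau_i}e^{-\lambda_jt}\,dt=q_i/\lambda_j\ge q_i$. Thus $\gamma_i\ge r_iq_i$, and (2) and (5) give

$$1\ge\tilde\beta+r_iq_i=\rho_j+r_i.$$

Substituting $r_i\le1-\rho_j$ in (5) for both choices of $i$ gives (4). ■

*Remark 1:* Theorem 1 of [1] asserts (3) for $\rho_{\mathrm{AP}}+\rho_{\mathrm{UT}}<1$ and (4) otherwise, so it is now proved under both rules.

We turn to the lower bound. All packets have the same length, so the order of service within a node affects neither the timers nor the transmission times. We may therefore choose a convenient order. A packet that ends an idle period is sent at the end of the timer that it starts. We call any other packet

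- *regular* if it arrives during a transmission,
- *held* if it arrives during a timer of its own node,
- *invited* if it arrives during a timer of the opposite node.

Each node sends regular packets first, held packets next, and invited packets last, in order of arrival within each class.

**Lemma 1 (Pairs without an Invited Packet):** *In a steady state, under either timer rule, the rate $c$ of full-duplex transmissions that carry no invited packet satisfies $c<\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}$.*

*Proof:* Let $X_n$ and $Y_n$ be the numbers of regular packets at AP and UT just before the $n$-th transmission. This transmission carries a regular AP packet exactly when $X_n>0$, and a regular UT packet exactly when $Y_n>0$. Thus $X_1=Y_1=0$ and

$$X_{n+1}=(X_n-1)^++\xi_n,\qquad Y_{n+1}=(Y_n-1)^++\eta_n,$$

where $\xi_n$ and $\eta_n$ count the arrivals during transmission $n$. These counts are Poisson with means $\rho_{\mathrm{AP}}$ and $\rho_{\mathrm{UT}}$. They are independent of each other and of the past at the start of that transmission. Hence $X$ and $Y$ are independent Markov chains.

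The recursion is monotone and starts from zero, so by induction $Y_{n+1}$ stochastically dominates $Y_n$. Therefore

$$\mathrm P(Y_n>0)=\rho_{\mathrm{UT}}-\left(\mathrm E[Y_{n+1}]-\mathrm E[Y_n]\right)\le\rho_{\mathrm{UT}},\tag{6}$$

and likewise $\mathrm P(X_n>0)\le\rho_{\mathrm{AP}}$.

A packet that ends an idle period can only have an invited partner. Two held packets are never paired, because when the later one arrives, the opposite node contains only invited packets, if any. Thus $c$ counts two kinds of pairs.

*Two regular packets.* By independence and (6), each transmission is of this kind with probability at most $\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}$. By bounded convergence, the long-run fraction of such transmissions obeys the same bound. Their rate is at most $\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}\tilde\beta$.

*A held packet and a regular packet.* Consider a held AP packet that arrives during the timer just before transmission $n$, and condition on the past at the start of that transmission. We have $Y_n=0$, since UT was empty when the timer began. If $k$ nonregular packets are ahead of our packet, it is sent at the $(k+1)$-th index $N\ge n$ with $X_N=0$. This index depends only on $\xi_n,\xi_{n+1},\dots$, so it is independent of the chain $Y$ restarted from zero at $n$. By (6), the packet has a regular partner with conditional probability at most $\rho_{\mathrm{UT}}$.

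Held AP packets arrive at rate $\rho_{\mathrm{AP}}\gamma_{\mathrm{AP}}$, because the fraction of Poisson arrivals that find an AP timer running equals the fraction of time that one is running [7]. Summing over the held packets of a cycle shows that they contribute at most $\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}\gamma_{\mathrm{AP}}$ to $c$. Symmetrically, held UT packets contribute at most $\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}\gamma_{\mathrm{UT}}$.

Adding the contributions and using (2), we obtain

$$c\le\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}\left(\tilde\beta+\gamma_{\mathrm{AP}}+\gamma_{\mathrm{UT}}\right)<\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}.\qquad■$$

**Theorem 2 (Lower Bound on Band Occupancy):** *Let $\beta_{\min}=\rho_{\mathrm{AP}}+\rho_{\mathrm{UT}}-\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}$, and let $m_i$ be given by (1). In a steady state, under either timer rule, $\tilde\beta>\rho_{\mathrm{AP}}$, $\tilde\beta>\rho_{\mathrm{UT}}$, and*

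$$\tilde\beta>\beta_{\min}-(\beta_{\min}-\rho_{\mathrm{UT}})\,m_{\mathrm{AP}}-(\beta_{\min}-\rho_{\mathrm{AP}})\,m_{\mathrm{UT}}.\tag{7}$$

*Proof:* The first two inequalities follow from (5), since $r_i>0$ and $q_i<1$. Counting packets shows that full-duplex transmissions have rate $f=\rho_{\mathrm{AP}}+\rho_{\mathrm{UT}}-\tilde\beta$. In particular, $f<\min(\rho_{\mathrm{AP}},\rho_{\mathrm{UT}})$. Put

$$g(x)=x+m_{\mathrm{AP}}(\rho_{\mathrm{AP}}-x)+m_{\mathrm{UT}}(\rho_{\mathrm{UT}}-x).$$

Then (7) is the statement $f<g(\rho_{\mathrm{AP}}\rho_{\mathrm{UT}})$.

If $m_{\mathrm{AP}}+m_{\mathrm{UT}}\ge1$, then $g(\rho_{\mathrm{AP}}\rho_{\mathrm{UT}})\ge\min(\rho_{\mathrm{AP}},\rho_{\mathrm{UT}})>f$.

Otherwise, $g$ is strictly increasing. The packet that node $i$ sends at the end of its timer is alone or has an invited partner, so that transmission is not counted in $c$. Hence $r_i+c\le\rho_i$. Invited packets have total rate $m_{\mathrm{AP}}r_{\mathrm{AP}}+m_{\mathrm{UT}}r_{\mathrm{UT}}$, so Lemma 1 gives

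$$f\le c+m_{\mathrm{AP}}r_{\mathrm{AP}}+m_{\mathrm{UT}}r_{\mathrm{UT}}\le g(c)<g(\rho_{\mathrm{AP}}\rho_{\mathrm{UT}}).\qquad■$$

*Remark 2:* The coefficients of $m_{\mathrm{AP}}$ and $m_{\mathrm{UT}}$ in (7) are written $\beta_{\mathrm{AP}}(\beta_{\min})$ and $\beta_{\mathrm{UT}}(\beta_{\min})$ in [1]. Under early release, Theorem 2 is therefore exactly [1, Theorem 2]. Under fixed wait, it has $\lambda_j\tau_i$ in place of $1-e^{-\lambda_j\tau_i}$ and is weaker than the statement in [1]. Appendix A shows that the statement in [1] fails under that rule.

## IV. Conclusion

We bounded the steady-state band occupancy of a two-node full-duplex system with Poisson traffic and equal packet lengths. The upper bound of [1] holds under both timer rules because the timer rate of node $i$ is at most $\min(\rho_i,1-\rho_j)$. The lower bound rests on the fact that packets arriving during transmissions, when served first, form two independent queues. It holds as stated in [1] under early release, and in a corrected form under fixed wait.

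## Appendix A
## Counterexample for Remark 2

Consider fixed wait with $\rho_{\mathrm{AP}}=\rho_{\mathrm{UT}}=1/2$, $\tau_{\mathrm{AP}}=2$, and $\tau_{\mathrm{UT}}=0$.

First, we verify the steady state. The total queue lengths $(x,y)$ at the ends of transmissions form an irreducible Markov chain whose increments have uniformly bounded second moments. Let $V(x,y)=2x^2-3xy+2y^2\ge0$. Its mean change in one step is as follows.

| State | Mean increment of $(x,y)$ | Mean change of $V$ |
|---|---|---|
| $x>0,\ y>0$ | $(-\tfrac12,\ -\tfrac12)$ | $-\tfrac12(x+y)+O(1)$ |
| $x>0,\ y=0$ | $(\tfrac12,\ \tfrac12+e^{-1})$ | $-(3e^{-1}-\tfrac12)x+O(1)$ |
| $x=0,\ y>0$ | $(\tfrac12,\ -\tfrac12)$ | $-\tfrac72y+O(1)$ |

Foster's criterion [8] states that an irreducible chain is positive recurrent if some nonnegative function has finite mean change everywhere and mean change at most $-1$ outside a finite set. It applies here because $3e^{-1}>1/2$. Each step lasts at most three time units, apart from the initial idle period of a cycle, which has mean one. Hence the mean cycle length is finite.

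Next, (2) and (5) give $1>\tilde\beta+2r_{\mathrm{AP}}>\tfrac12+2r_{\mathrm{AP}}$, so $r_{\mathrm{AP}}<1/4$. By (5),

$$\tilde\beta=\frac12+\frac{r_{\mathrm{AP}}}{e}<\frac12+\frac1{4e}.$$

In contrast, [1, Theorem 2] asserts $\tilde\beta>\frac34-\frac14(1-e^{-1})=\frac12+\frac1{4e}$.
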